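# Boosting Variational Inference With and Without Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting variational inference builds a mixture approximation to a posterior by running the Frank-Wolfe algorithm on the Kullback-Leibler (KL) divergence. The main theorem of Locatello, Dresdner, Khanna, Valera and Rätsch (2018) asserts that this objective has bounded curvature whenever the mixture components have a bounded parameter space. That statement is false: it fails for centered Gaussians with variance in $[1,2]$. We give a short proof of the sharp statement that replaces it, namely that the curvature *equals* the supremum of the $\chi^2$-divergence over pairs of components. We then recover the guarantee that the theorem was meant to provide. With the usual fixed step sizes, boosting converges at rate $O(1/t)$ for Gaussian, Laplace and Cauchy components with any compact set of nondegenerate parameters, even when the curvature is infinite. No truncation is needed.

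## 1 Introduction

Variational inference (VI) replaces an intractable posterior by the closest member of a tractable family. When one member is not accurate enough, boosting adds further members one at a time and returns their mixture. It is then natural to ask how quickly the error decreases with the number of components.

The standard answer comes from the Frank-Wolfe (FW) algorithm, whose error is $O(1/t)$ if a certain curvature constant is finite. Early analyses ensured this by truncating the components. To avoid truncation, Locatello et al. [9, Theorem 2] stated that a bounded parameter space already makes the curvature of the KL divergence finite.

**This theorem is false as stated, so it has no proof at full strength.** We prove its sharp correction and, by a separate argument, its intended consequence:

- We show that the curvature equals the $\chi^2$-diameter of the set of components (Theorem 1). This proves the conclusion of [9, Theorem 2] for every family for which it is true, with the optimal constant. The proof uses one Taylor formula, convexity and Fatou's lemma.
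- We give a counterexample that meets all the standing assumptions of [9], and we determine which compact Gaussian families have finite curvature (Corollary 2).
- We prove the $O(1/t)$ rate for fixed step sizes without any curvature bound (Theorem 5). This covers compact Gaussian, Laplace and Cauchy families, the three families named in [9].

### 1.1 Related work

Boosting VI was introduced in [6, 11], and [10] analyzed it for truncated densities using the FW theory of Jaggi [8]. Campbell and Li [1] and Dresdner et al. [3] observe that the curvature can be unbounded in general, although [1] still quotes a bounded parameter space as sufficient.

The closest work is that of Guha, Bhattacharya and Pati [5]. They bound the curvature through the $\chi^2$-divergence for isotropic Gaussians with bounded means and variance ratio below 2. The use of $\chi^2$ in this problem, and the sufficiency of that threshold, are due to them. Theorem 1 turns the connection into an identity for arbitrary families. The integral formula in its proof is known in information theory. In particular, the case $\gamma=1$ of our upper estimate is an inequality of Nishiyama and Sason [12, Proposition 1].

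FW has been analyzed without bounded curvature for Hölder continuous gradients [13] and for self-concordant objectives and their generalizations [2, 4, 14]. Our convergence proof instead uses a telescoping logarithmic potential, a device familiar from online learning [7], followed by the usual FW induction [8]. We know of no earlier valid $O(1/t)$ bound for KL boosting over arbitrary compact Gaussian families.

Section 2 fixes the setting, Section 3 computes the curvature, and Section 4 treats convergence when the curvature is infinite. Appendix A contains complete proofs, which use no result from the papers above.

**Notation.** Densities are taken with respect to a $\sigma$-finite measure $dz$, and $\langle a,b\rangle:=\int ab\,dz$. We write

$$D^{KL}(s\|q):=\Big\langle s,\log\frac sq\Big\rangle,\qquad \chi^2(s\|q):=\int\frac{(s-q)^2}{q}\,dz=\int\frac{s^2}{q}\,dz-1,$$

with the conventions $0\log 0=0$, $0/0=0$ and $a/0=\infty$ for $a>0$.

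## 2 Boosting as functional Frank-Wolfe

Let $p$ be the posterior. Let $\mathcal A$ be a non-empty set of densities, called atoms, and let $\operatorname{conv}(\mathcal A)$ be the set of their finite mixtures. The objective is $f(q):=D^{KL}(q\|p)$. We assume throughout that $f$ is finite on $\mathcal A$, and hence on $\operatorname{conv}(\mathcal A)$. Its infimum over $\operatorname{conv}(\mathcal A)$ is denoted by $f^\star$.

The algorithm of [9] starts from $q^0\in\operatorname{conv}(\mathcal A)$. At iteration $t$, a linear minimization oracle (LMO) of accuracy $\delta\in(0,1]$ returns an atom $s^t$ with

$$\Big\langle s^t-q^t,\log\frac{q^t}{p}\Big\rangle\le\delta\inf_{s\in\mathcal A}\Big\langle s-q^t,\log\frac{q^t}{p}\Big\rangle. \tag{1}$$

The next iterate is formed in one of three ways:

- *Fixed step sizes:* $q^{t+1}=(1-\gamma_t)q^t+\gamma_ts^t$, where $\gamma_t=2/(\delta t+2)$.
- *Line search:* $q^{t+1}$ minimizes $f$ on the segment from $q^t$ to $s^t$.
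- *Fully corrective:* $q^{t+1}$ minimizes $f$ on $\operatorname{conv}\{q^0,s^0,\dots,s^t\}$.

We write $\varepsilon_t:=f(q^t)-f^\star$. As noted in [9], the error made by linearizing $f$ at $q$ is itself a KL divergence:

$$f(y)-f(q)-\Big\langle y-q,\log\frac qp\Big\rangle=\Big\langle y,\log\frac yp-\log\frac qp\Big\rangle=D^{KL}(y\|q). \tag{2}$$

The FW curvature constant is therefore

$$C_{f,\mathcal A}=\sup_{\substack{s\in\mathcal A,\ q\in\operatorname{conv}(\mathcal A)\\ \gamma\in(0,1],\ y=q+\gamma(s-q)}}\frac{2}{\gamma^2}D^{KL}(y\|q).$$

When it is finite, the classical analysis [8], in the form stated in [9, Theorem 1], gives for all three variants

$$\varepsilon_t\le\frac{2\,(C_{f,\mathcal A}/\delta+\varepsilon_0)}{\delta t+2}. \tag{3}$$

## 3 Exact curvature of boosting variational inference

The mixture $q$ and the step size $\gamma$ can both be eliminated from the definition of the curvature.

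**Theorem 1.** *For every set of atoms $\mathcal A$, the following identity holds in $[0,\infty]$:*

$$C_{f,\mathcal A}=\sup_{s,r\in\mathcal A}\chi^2(s\|r).$$

**Corollary 2.** *Let $\mathcal A=\{\mathcal N(\mu,\Sigma):(\mu,\Sigma)\in\Theta\}$, where $\Theta$ is compact and every $\Sigma$ is positive definite. Then $C_{f,\mathcal A}$ is finite if and only if $\Sigma\prec2\Sigma'$ for all covariances $\Sigma,\Sigma'$ occurring in $\Theta$.*

Both proofs are in Appendix A.

**Counterexample.** Take $\mathcal A=\{\mathcal N(0,v):1\le v\le2\}$ and $p=\mathcal N(0,1)$. The parameter space is compact, and the infinity norms, $L^2$ norms and pairwise KL divergences of the atoms are all bounded. Thus the assumptions of [9, Section 3.1] hold. However, for $s=\mathcal N(0,2)$ and $r=\mathcal N(0,1)$,

$$\frac{s(z)^2}{r(z)}=\frac{1}{2\sqrt{2\pi}}\qquad\text{for all }z\in\mathbb R.$$

Hence $\chi^2(s\|r)=\infty$ and $C_{f,\mathcal A}=\infty$. Centered Laplace densities with scales 2 and 1 fail in the same way, since for them $s^2/r=1/8$.

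**Discussion.** The proof in [9] applies L'Hospital's rule twice as $\gamma\to0$. In the second application, the derivative of $\log(y/q)$ with respect to $\gamma$ is taken to be $(s-q)q/y$, whereas it is $(s-q)/y$. The resulting expression $\int(s-q)^2$ should therefore be $\int(s-q)^2/q$, which norm bounds do not control.

If only finiteness is wanted, the standard inequality $\log x\le x-1$ gives the upper bound in one line:

$$D^{KL}(y\|q)\le\chi^2(y\|q)=\gamma^2\chi^2(s\|q)\le\gamma^2\sup_{r\in\mathcal A}\chi^2(s\|r).$$

The last step is convexity of $1/x$. This loses a factor of 2. The proof of Theorem 1 removes that factor and obtains the matching lower bound from the same formula. It needs no parametrization, norm bound, continuity argument or differentiation under the integral sign, and its upper bound is uniform in $s$, $q$ and $\gamma$.

## 4 A logarithmic potential: convergence without bounded curvature

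By Corollary 2, the bound (3) is vacuous as soon as two Gaussian atoms differ in variance by a factor of 2. Compactness nevertheless gives a property that suffices for convergence. We say that $\mathcal A$ satisfies the *envelope condition* if there are measurable functions $\ell,u$ such that

$$0<\ell\le s\le u<\infty\quad\text{for all }s\in\mathcal A,\qquad B:=\Big\langle u,\log\frac u\ell\Big\rangle<\infty. \tag{4}$$

The ratio $u/\ell$ may be unbounded, since only its logarithm is integrated.

**Lemma 3.** *Let $\phi$ be the standard Gaussian, product Laplace or multivariate Cauchy density on $\mathbb R^d$. Let $\mathcal A$ consist of the densities $|\det L|^{-1}\phi(L^{-1}(z-\mu))$, with $(\mu,L)$ in a compact subset of $\mathbb R^d\times GL_d(\mathbb R)$. Then (4) holds.*

Under (4), every mixture also lies between $\ell$ and $u$. The potential

$$\Psi(q):=\Big\langle u,\log\frac uq\Big\rangle$$

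therefore takes values in $[0,B]$ on $\operatorname{conv}(\mathcal A)$. The next inequality takes the place of the curvature bound.

**Lemma 4.** *Assume (4). For $s\in\mathcal A$, $q\in\operatorname{conv}(\mathcal A)$, $\gamma\in[0,1]$ and $y=q+\gamma(s-q)$,*

$$D^{KL}(y\|q)\le\gamma\big(\Psi(q)-\Psi(y)\big)+\gamma^2B.$$

**Theorem 5.** *Assume (4). With fixed step sizes, for all $t\ge0$,*

$$\varepsilon_t\le\frac{2\,(4B/\delta+\varepsilon_0)}{\delta t+2}.$$

*With line search or fully corrective steps, $\varepsilon_t\to0$.*

The three proofs are in Appendix A.

**Discussion.** The rate is exactly (3) with $4B$ in place of $C_{f,\mathcal A}$. A step can have a linearization error much larger than $\gamma^2$ when it adds mass where the current mixture has almost none. By Lemma 4, such a step must lower $\Psi$. Since $\Psi$ is bounded, these errors do not spoil the rate. The envelopes and the potential appear only in the analysis, so the algorithm is unchanged. The fixed step size variant is also the one used in the real-data experiments of [9].

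**Limitations.** When the curvature is infinite, we prove convergence of the line search and fully corrective variants but no rate for them. The constant $B$ can grow exponentially with the dimension. Finally, like (3), Theorem 5 assumes an oracle satisfying (1). We make no claim that the entropy-regularized heuristic of [9], the residual ELBO, provides such an oracle.

## 5 Conclusion

The curvature of the KL divergence over a mixture family is the $\chi^2$-diameter of its atoms, and a bounded parameter space does not make it finite. The practical conclusion of [9] nevertheless holds for fixed step sizes: boosting over a compact Gaussian, Laplace or Cauchy family converges at rate $O(1/t)$ without truncation.

## A Proofs of the Results

**Proof of Theorem 1.** Let $\Delta:=\sup_{s,r\in\mathcal A}\chi^2(s\|r)$. The function $(a-b)^2/b$ is convex in each variable, so the $\chi^2$-divergence between any two mixtures is also at most $\Delta$.

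Taylor's formula for $x\log x$ gives

$$a\log\frac ab-a+b=\int_0^1\frac{(1-v)(a-b)^2}{b+v(a-b)}\,dv,$$

which remains true under our conventions if $a$ or $b$ is zero. Put $a=y(z)$ and $b=q(z)$, where $y=q+\gamma(s-q)$, and integrate over $z$. By Tonelli's theorem,

$$\frac2{\gamma^2}D^{KL}(y\|q)=\int_0^1 2(1-v)\left[\int\frac{(s-q)^2}{(1-v\gamma)\,q+v\gamma\,s}\,dz\right]dv. \tag{5}$$

By convexity of $1/x$, the bracket is at most

$$(1-v\gamma)\,\chi^2(s\|q)+v\gamma\,\chi^2(q\|s)\le\Delta.$$

The weight $2(1-v)$ integrates to one, so $C_{f,\mathcal A}\le\Delta$.

Conversely, take $q=r\in\mathcal A$ and let $\gamma\to0$ in (5). The inner integrand tends pointwise to $(s-r)^2/r$, so Fatou's lemma gives $C_{f,\mathcal A}\ge\chi^2(s\|r)$. ∎

**Proof of Corollary 2.** For $s=\mathcal N(\mu,\Sigma)$ and $r=\mathcal N(\mu',\Sigma')$,

$$\frac{s(z)^2}{r(z)}=\exp\Big(-\tfrac12z^\top Mz+b^\top z+c\Big),\qquad M=2\Sigma^{-1}-(\Sigma')^{-1},$$

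where $M,b,c$ depend continuously on the parameters. This function is integrable exactly when $M\succ0$, that is, when $\Sigma\prec2\Sigma'$. If some pair violates this condition, Theorem 1 gives $C_{f,\mathcal A}=\infty$. Otherwise the integral equals

$$(2\pi)^{d/2}(\det M)^{-1/2}\exp\big(c+\tfrac12b^\top M^{-1}b\big).$$

This is continuous on the compact set $\Theta\times\Theta$, hence bounded, and Theorem 1 gives $C_{f,\mathcal A}<\infty$. ∎

**Proof of Lemma 3.** Put $w=L^{-1}(z-\mu)$. By compactness, $|\mu|$, $\|L\|$ and $\|L^{-1}\|$ are bounded. Hence $|\det L|$ and the ratios $(1+|w|^k)/(1+|z|^k)$, for $k=1,2$, are bounded above and away from zero, uniformly in $z$ and in the parameters.

For $\phi(w)\propto e^{-|w|^2/2}$ take $k=2$, and for $\phi(w)\propto e^{-\|w\|_1}$ take $k=1$. For a sufficiently large $K$, every atom lies between

$$\ell(z)=K^{-1}e^{-K|z|^k}\qquad\text{and}\qquad u(z)=Ke^{-|z|^k/K}.$$

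Then $\log(u/\ell)\le2\log K+K|z|^k$, which is integrable against $u$.

For $\phi(w)\propto(1+|w|^2)^{-(d+1)/2}$ and sufficiently large $K$, we can take $\ell=\phi/K$ and $u=K\phi$. This gives $B=2K\log K$. ∎

**Proof of Lemma 4.** Since $|\log(y/q)|\le\log(u/\ell)$, all the integrals below converge absolutely. We have $y=(1-\gamma)q+\gamma s$ and $\langle q,\log(y/q)\rangle=-D^{KL}(q\|y)\le0$. Therefore

$$D^{KL}(y\|q)\le\gamma\Big\langle s,\log\frac yq\Big\rangle=\gamma\Big\langle u,\log\frac yq\Big\rangle+\gamma\Big\langle u-s,\log\frac qy\Big\rangle. \tag{6}$$

The first term on the right is $\gamma(\Psi(q)-\Psi(y))$. Concavity of the logarithm gives

$$\log\frac qy\le\gamma\log\frac qs\le\gamma\log\frac u\ell.$$

As $0\le u-s\le u$, the second term is at most $\gamma^2B$. ∎

**Proof of Theorem 5.** Under (4), all terms of (2) are finite. By linearity, the infimum in (1) is unchanged if taken over $\operatorname{conv}(\mathcal A)$. By (2) and $D^{KL}\ge0$, it is then at most $f^\star-f(q^t)=-\varepsilon_t$. Applying (2) to $y=q^t+\gamma(s^t-q^t)$ now yields, for every $\gamma\in[0,1]$,

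$$f(y)-f^\star\le(1-\delta\gamma)\,\varepsilon_t+D^{KL}(y\|q^t). \tag{7}$$

*Fixed step sizes.* Let $E_t:=\varepsilon_t+\gamma_t\Psi(q^t)$. Using $\gamma_{t+1}\le\gamma_t$, then (7) with Lemma 4, and finally $\delta\Psi\le B$, we obtain

$$\begin{aligned}
E_{t+1}&\le\varepsilon_{t+1}+\gamma_t\Psi(q^{t+1})\\
&\le(1-\delta\gamma_t)\,\varepsilon_t+\gamma_t\Psi(q^t)+B\gamma_t^2\\
&\le(1-\delta\gamma_t)\,E_t+2B\gamma_t^2.
\end{aligned}$$

Set $c:=4B/\delta+\varepsilon_0$, so that $2B\le c\delta/2$. Since $\gamma_0=1$, we have $E_0\le\varepsilon_0+B\le c\gamma_0$. If $E_t\le c\gamma_t$, then

$$E_{t+1}\le c\gamma_t\Big(1-\frac{\delta\gamma_t}{2}\Big)\le\frac{c\gamma_t}{1+\delta\gamma_t/2}=c\gamma_{t+1}.$$

By induction, $\varepsilon_t\le E_t\le c\gamma_t$ for all $t$, which is the stated bound.

*Line search and fully corrective steps.* Fix $\gamma\in(0,1]$. Both variants satisfy $f(q^{t+1})\le f(y)$, with $y$ as in (7). The inequality in (6), together with $y/q^t\le1-\gamma+\gamma u/\ell$, gives

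$$\varepsilon_{t+1}\le(1-\delta\gamma)\,\varepsilon_t+\gamma\,\omega(\gamma),\qquad\omega(\gamma):=\Big\langle u,\log\Big(1-\gamma+\gamma\frac u\ell\Big)\Big\rangle.$$

Hence $\limsup_t\varepsilon_t\le\omega(\gamma)/\delta$. The integrand of $\omega(\gamma)$ lies between $0$ and $u\log(u/\ell)$ and tends to zero pointwise as $\gamma\to0$. By dominated convergence $\omega(\gamma)\to0$, and so $\varepsilon_t\to0$. ∎
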